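\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}

\title{Position-Only Stabilization of Mechanical Systems Using\\ Two Synergistic Potential Functions and No Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synergistic hybrid controllers switch among potential functions to escape undesired equilibria, and remove energy through a separate term built from a measured or filtered velocity. We show that the switching alone can remove the energy. Our controllers read only the position, have no clock, and store one bit. (1) For fully actuated systems on any closed connected manifold, with unknown inertia within known $C^1$ bounds, two potentials globally stabilize any given configuration, robustly to small measurement noise. One potential cannot. (2) With potentials that are conical at the target, the force is bounded, convergence takes finite time, and disturbances up to a fixed fraction of the gain are rejected exactly. (3) For underactuated systems with collocated sensors, the same mechanism replaces exponentially stabilizing derivative action on compact energy sublevel sets. Switches may accumulate at the target. In (1) and (2), an arbitrarily small dead zone prevents this at the price of a proportional position error.
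\end{abstract}

\section{Introduction}

The standard way to regulate a mechanical system is to shape its potential energy and then add damping~\cite{Takegaki,Koditschek}. On a compact configuration space such as $\SO$, no continuous feedback achieves global asymptotic stability~\cite{Bhat}. Without the damping, a conservative system does not converge at all. These two difficulties are usually treated by separate parts of the controller.

\emph{Methodology.} Synergistic hybrid feedback~\cite{Mayhew2011,Mayhew2013} removes the first difficulty. It keeps several potentials and abandons the current one when another is lower by a hysteresis width. Tong, Ding, Fang and Cheng~\cite{Tong} asked how small such a design can be. For attitude control they found two potentials that are both minimized at the target (central synergism), do not depend on the sign of the quaternion (consistency), and share a common leading term. Their torque still contains the damping term $-k_d\omega$.

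When the velocity is not measured, damping is normally generated by a filter or an auxiliary system~\cite{Lizarralde,Loria}. This is also the case in the global hybrid designs~\cite{Mayhew2011,Berkane,Wang} and in the finite-time design~\cite{Gui}. Other methods use delayed positions~\cite{Shustin,Paul}, automata with timers~\cite{Artstein}, or the last extremal value of a scalar position~\cite{Bartolini}. Each of these controllers stores real numbers or measures time.

\emph{Motivation.} Every jump of a synergistic controller lowers the total energy by at least the hysteresis width. In~\cite{Tong}, this inequality shows that the jumps eventually stop. It can also be used in the opposite direction: if no motion other than rest at the target can avoid jumping, then the jumps drain the energy. This suggests a stronger form of the minimality question. Can the two potentials be the \emph{entire} controller?

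That hysteresis dissipates energy is classical~\cite{Krasnoselskii}, and switched stiffness is an established way of suppressing vibrations~\cite{Onoda}. Here, however, two fixed subsets of the configuration space must intercept every motion, in any dimension, at every speed and for an unknown inertia. The requirement resembles the geometric condition for the decay of damped waves~\cite{Rauch}.

\emph{Contribution.} We answer the question affirmatively. Theorem~\ref{thm:main} treats fully actuated systems on a closed connected manifold whose inertia obeys known $C^1$ bounds. It gives two centrally synergistic potentials, arbitrarily close to a nominal one, that stabilize the target globally and robustly without a damping term. With conical potentials, the one bit overcomes the topological obstruction, stops the motion in finite time, and rejects any bounded disturbance once the gain is large enough. Proposition~\ref{prop:min} shows that the bit cannot be removed. We know of no earlier global position feedback with finitely many states and no clock, even for a rigid body of known inertia.

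Theorem~\ref{thm:under} treats underactuated systems with collocated position sensors, on compact energy sublevel sets. It implies that, at an equilibrium with no velocity terms in the linearization, one-bit position feedback achieves local exponential stability exactly when smooth full-state feedback does (Corollary~\ref{cor:lin}).

Section~\ref{sec:prelim} sets up the problems. Section~\ref{sec:shf} isolates the property of the potentials that replaces damping and proves stability from it. Section~\ref{sec:main} constructs the potentials. Section~\ref{sec:app} gives two applications, and Section~\ref{sec:concl} states the limitations.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Notations}

Let $M\subset\R^N$ be a smooth compact connected manifold without boundary, of dimension $n\ge1$. We place the target at $0\in M$. The orthogonal projector onto $T_xM$ is $\Pi(x)$, and $\grad$ and $\nabla$ are the gradient and the covariant derivative of the induced metric. The letters $c,C$ denote positive constants that may change from line to line. They depend on the design data, but not on the particular solution or on the particular plant in the class defined below. We write $a\asymp b$ for $cb\le a\le Cb$, and set $0^0=1$.

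Fix a Morse function $F$ on $M$ whose only local minimum is $0$, with $F(0)=0$. Such functions exist on every such $M$~\cite[\S8]{Milnor}. Fix $\alpha\in[1,2]$ and put
\[
\rho=\sqrt F,\qquad P=\rho^\alpha .
\]
Then $\rho\asymp|x|$, $|\grad\rho|\le C$ and $|\nabla^2\rho|\le C/\rho$ on $M\setminus\{0\}$. The \emph{nominal potential} $P$ is smooth for $\alpha=2$ and conical at the target for $\alpha=1$.

\subsection{Mechanical Systems}

With $v=\dot x$, control force $\tau$ and disturbance $d$, the plant is
\begin{equation}\label{eq:plant}
\Pi(x)\frac{d}{dt}\bigl(J(x)v\bigr)=f+b,\qquad f=\tau+d .
\end{equation}
All forces lie in $T_xM$. The terms $b$ and $d$ are measurable in $t$ and continuous in $(x,v)$, and $d$ is bounded.

\begin{defn}\label{def:class}
For $\Gamma\ge1$, the plant is of \emph{class} $\Gamma$ if $J$ is a smooth field of symmetric operators on $TM$ with eigenvalues in $[\Gamma^{-1},\Gamma]$, and
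\[
|\nabla J|\le\Gamma,\qquad |b|\le\Gamma|v|^2,\qquad \ip bv\le\tfrac12\ip{(\nabla_vJ)v}{v}.
\]
\end{defn}

The Euler--Lagrange equation of the kinetic energy $K=\frac12\ip{Jv}{v}$ is the case $\ip bw=\frac12\ip{(\nabla_wJ)v}{v}$ for all $w$. Every plant of class $\Gamma$ satisfies, with derivatives taken in $\R^N$,
\begin{equation}\label{eq:basic}
\dot K\le\ip fv,\qquad \Bigl|\frac d{dt}(Jv)-f\Bigr|\le C|v|^2,\qquad |\dot v|\le C(|f|+|v|^2).
\end{equation}

\subsection{Problem Formulation}

A \emph{one-bit position feedback} is a time-invariant controller whose only input is the measured position and whose only state is $q\in\{-1,1\}$.

\begin{prob}\label{prob:full}
Given $M$ and $\Gamma$, find a one-bit position feedback that makes $(x,v)=(0,0)$ globally asymptotically stable for all plants of class $\Gamma$, robustly to noise and disturbances.
\end{prob}

\begin{prob}\label{prob:under}
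Given a possibly underactuated system that is exponentially stabilized by collocated derivative action, replace that action by a one-bit position feedback.
\end{prob}

\section{Synergistic Hybrid Feedback}\label{sec:shf}

\subsection{Synergistic Potential Functions}

Let $H:M\to\R$ be smooth on $M\setminus\{0\}$, and let $\gamma$ be a constant, with
\begin{equation}\label{eq:H}
|H|\le P/20,\qquad |\nabla^jH|\le C\rho^{\alpha-j}\quad(j=1,2),\qquad 0<\gamma\le1/10 .
\end{equation}
The two potentials and their signed gap are
\[
U_q=P-qH,\qquad \mu(x,q)=U_q(x)-U_{-q}(x)=-2qH(x).
\]
Both potentials are positive definite. They are \emph{centrally synergistic} if $\mu(\cdot,q)$ has a positive lower bound on the critical points of $U_q$ in $M\setminus\{0\}$. For $\alpha>1$ the potentials are $C^1$, and this is the notion used in~\cite{Mayhew2013,Tong}.

Synergism forces a jump at each undesired equilibrium. We need jumps along every motion. The \emph{scaled length} of an arc in $M\setminus\{0\}$ is the increment along it of a quantity $\vartheta$ with
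\[
\dot\vartheta=(|v|+\rho^{\alpha/2})/\rho .
\]
Note that $|\frac d{dt}\log\rho|\le C\dot\vartheta$.

\begin{defn}\label{def:pers}
A pair $(H,\gamma)$ satisfying \eqref{eq:H} is \emph{persistent for} $\Gamma$ if there are $\eta,L>0$ with the following property. For each fixed $q$, every arc in $M\setminus\{0\}$ of a plant of class $\Gamma$ along which
\begin{equation}\label{eq:arc}
|f+\grad U_q(x)|\le\eta\rho^{\alpha-1},\qquad \mu(x,q)\le\tfrac32\gamma P(x)
\end{equation}
has scaled length at most $L$.
\end{defn}

The property is preserved, with the same $L$, when $\eta$ is decreased.

\subsection{Hybrid Feedback}

With measured position $y\in M$ and gain $k>0$, the controller is
\begin{equation}\label{eq:ctrl}
\tau=-k\grad U_q(y),\qquad
\begin{cases}\dot q=0,&\mu(y,q)\le\gamma P(y),\\ q^+=-q,&\mu(y,q)\ge\gamma P(y).\end{cases}
\end{equation}
If $y\ne x$, the force is transferred to $T_xM$ by $\Pi(x)$. Any transfer within $C|x-y|$ of this one, such as the use of body coordinates on $\SO$, serves equally well.

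The hysteresis width vanishes at the target, so a motion through the target may switch infinitely often. We therefore follow solutions in ordinary time, and leave the logic unconstrained near the target. Let $c_U=\sup_{q,\,x\neq0}|\grad U_q(x)|/|x|^{\alpha-1}$.

\begin{defn}\label{def:sol}
A \emph{solution with noise level} $\nu\ge0$ is a solution $x$ of \eqref{eq:plant} on $[0,\infty)$ with locally Lipschitz velocity, together with signals $y$ and $q$, such that $|y-x|\le\nu$ and the following hold.
\begin{enumerate}[1)]
\item On the open set $\{t:|x(t)|>2\nu\}$, the signal $q$ is right-continuous with locally finitely many jumps. The force law and the flow condition in \eqref{eq:ctrl} hold almost everywhere, and the jump condition holds for $q(t^-)$ at each jump.
\item At almost all other times, $|\tau|\le kc_U(3\nu)^{\alpha-1}$.
\end{enumerate}
\end{defn}

For $\nu=0$ and $\alpha>1$, item 2) says that $\tau=0$ at the target. For $\nu=0$ and $\alpha=1$, it admits every force in a ball containing the Filippov values. The next lemma is proved in the Appendix.

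\begin{lem}\label{lem:exist}
For every $\nu\ge0$, solutions exist from every initial state. For $\nu>0$, solutions are produced by a one-bit position feedback that agrees with \eqref{eq:ctrl} for $|y|\ge2\nu$, has continuous force laws and a positive hysteresis width, and jumps finitely often in bounded time.
\end{lem}

\subsection{Closed-loop Stability}

\begin{thm}\label{thm:stab}
Let $(H,\gamma)$ be persistent for $\Gamma$. There are $c,C>0$ with the following property. Take any plant of class $\Gamma$, any $k>0$, and any solution with noise level $\nu\le c$ and $|d|\le\bar d\le ck$. Put
\[
E=\frac Kk+P,\qquad
e=\begin{cases}\nu,&\alpha=1,\\ \nu+(\bar d/k)^{1/(\alpha-1)},&\alpha>1.\end{cases}
\]
Then:
\begin{enumerate}[1)]
\item $E(t)\le\max\{2E(0),Ce^\alpha\}$ for all $t\ge0$;
\item if $\alpha<2$, then $E(t)\le Ce^\alpha$ whenever $\sqrt k\,t\ge C\bigl(E(0)^{1/2}+E(0)^{1/\alpha-1/2}\bigr)$;
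\item if $\alpha=2$, then $E(t)\le\max\bigl\{CE(0)\exp\bigl(C\sqrt{E(0)}-c\sqrt k\,t\bigr),\,Ce^2\bigr\}$ for all $t\ge0$.
\end{enumerate}
\end{thm}

\begin{proof}
The change of time $t\mapsto\sqrt k\,t$ preserves the class $\Gamma$ and divides all forces by $k$, so assume $k=1$. We establish five statements. The constant $\eta$ is fixed in (S2).

\emph{(S1) There is $C_1$ such that, for every positive $\bar e\ge C_1e$, the inequalities \eqref{eq:arc} hold while $\rho>\bar e$, and each jump there has $\mu(x,q^-)\ge\gamma P/2$. Moreover, $|f|\le C\max\{\rho,\bar e\}^{\alpha-1}$ almost everywhere.}

If $\rho(x)>C_1\nu$ with $C_1$ large, then $|x|>2\nu$, and $x$ is joined to $y$ by a path of length at most $C\nu$ on which $\rho\asymp\rho(x)$. By \eqref{eq:H}, replacing $y$ by $x$ changes $\grad U_q$ by at most $C\rho^{\alpha-1}/C_1$, and changes $\mu$ and $P$ by at most $CP/C_1$. Also $\bar d\le\frac12\eta\bar e^{\alpha-1}$, by taking $C_1$ large if $\alpha>1$ and $c$ small if $\alpha=1$. This gives the first assertion. The bound on $f$ follows from Definition~\ref{def:sol}.

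We take $\bar e=C_1e$ if $e>0$. If $e=0$, we take any small $\bar e>0$ and let $\bar e\to0$ at the end.

\emph{(S2) If $\rho>\bar e$ on $[s,t]$, then}
\begin{equation}\label{eq:fric}
E(t)-E(s)\le\frac{P(x(s))+P(x(t))}{10}-c\int_s^t\rho^{\alpha-1}\sqrt E .
\end{equation}

By \eqref{eq:basic} and \eqref{eq:arc}, $\dot E\le\ip{f+\grad P}{v}\le q\dot H+\eta P\dot\vartheta$. At a jump time $t_j\in(s,t]$, the product $qH$ increases by $\mu(x,q^-)\ge\gamma P/2$. Hence
\[
\int_s^tq\dot H\le|H(x(s))|+|H(x(t))|-\frac\gamma2\sum_jP(x(t_j)).
\]
The jumps cut $[s,t]$ into arcs of scaled length at most $L$. On each of them, $P$ varies by a bounded factor. So there is $C_2$, independent of $\eta$, with
\[
\int_s^tP\dot\vartheta\le C_2\Bigl(\sum_jP(x(t_j))+P(x(t))\Bigr).
\]
Choose $\eta\le\gamma/(4C_2)$. Then \eqref{eq:fric} follows from \eqref{eq:H} and $P\dot\vartheta\asymp\rho^{\alpha-1}\sqrt E$.

\emph{(S3) On every interval $[s,t]$,}
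\begin{equation}\label{eq:all}
E(t)-E(s)\le\frac{E(s)+E(t)}{10}-c\int_s^t\rho^{\alpha-1}\sqrt E+C\bar e^{\alpha-1}\int_{[s,t]\cap\{\rho\le3\bar e\}}\sqrt E .
\end{equation}

Apply \eqref{eq:fric} to the closures of the finitely many components of $[s,t]\cap\{\rho>2\bar e\}$ on which $\rho$ reaches $3\bar e$. An endpoint other than $s$ or $t$ contributes $(2\bar e)^\alpha/10$. It is adjacent to a subinterval on which $\rho$ crosses $[2\bar e,3\bar e]$, and there $\int\sqrt E\ge c\bar e$. These subintervals do not overlap, so the last term of \eqref{eq:all} absorbs all such contributions. On the rest of $[s,t]$ we have $\rho\le3\bar e$, and both $\dot E$ and $\rho^{\alpha-1}\sqrt E$ are at most $C\bar e^{\alpha-1}\sqrt E$.

\emph{(S4) There is $\lambda>0$ with the following property. Let $E(s)=E_0$ and $R_0=\min\{E_0^{1/\alpha},1\}$, and suppose $\bar e\le\lambda R_0$. Then $E$ reaches $E_0/2$ before $2E_0$, within time $C\max\{E_0^{1/2},E_0^{1/\alpha-1/2}\}$.}

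Put $T_0=R_0/\sqrt{E_0}$, and suppose $E_0/2\le E\le2E_0$ on $[s,t]$. There $\rho\le CR_0$, so $|\dot v|\le C(R_0^{\alpha-1}+E_0)\le CE_0/R_0$. We claim that for $0<R\le R_0/4$,
\begin{equation}\label{eq:occ}
\operatorname{meas}\bigl([s,t]\cap\{\rho\le R\}\bigr)\le C\frac R{R_0}(t-s+T_0).
\end{equation}
Cut $[s,t]$ into at most $1+(t-s)/(cT_0)$ windows of length at most $cT_0$. If $\rho\le R$ at some time in a window, then $K\ge E_0/4$ at that time. For small $c$, the component of $v$ along its direction at that time stays above a constant multiple of $\sqrt{E_0}$ throughout the window. The window therefore contributes at most $CR/\sqrt{E_0}$, which proves \eqref{eq:occ}.

Put $\psi=R_0^{\alpha-1}\sqrt{E_0}$, so that $\psi T_0\le E_0$. Apply \eqref{eq:occ} with $R$ a small fixed multiple of $R_0$. Then $\rho>R$ during a time at least $(t-s-T_0)/2$. Thus the term subtracted in \eqref{eq:all} is at least $2c_1\psi(t-s-T_0)$. As that term is nonnegative, we may assume $c_1\le1/30$. By \eqref{eq:occ} with $R=3\bar e$, the last term of \eqref{eq:all} is at most $C\lambda^\alpha\psi(t-s+T_0)$. Choose $\lambda\le1/12$ with $C\lambda^\alpha\le c_1$. We obtain
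\[
\tfrac9{10}E(t)\le\tfrac{12}{10}E_0-c_1\psi\,(t-s).
\]
Hence $E(t)\le\frac43E_0$ and $t-s\le CE_0/\psi$, which is (S4).

\emph{(S5) Items 1)--3) hold.}

For $c$ small we have $\bar e\le\lambda$. Then (S4) applies to every level $E_0\ge E_*:=(\bar e/\lambda)^\alpha$. Once $E$ is at most such a level, it stays below twice that level. This gives item 1). Now apply (S4) to the levels $2^{-j}E(0)$ until $E\le E_*$. If $\alpha<2$, the halving times are bounded by two geometric series, which gives item 2). If $\alpha=2$, the first $j$ halvings take time at most $C(\sqrt{E(0)}+j)$, which gives item 3).
\end{proof}

\subsection{Discussion}

For $\alpha=1$, inequality \eqref{eq:fric} says that the jumps act as dry friction: the energy lost is at least proportional to the distance travelled, up to boundary terms. This explains the exact rejection of disturbances. The logic variable is indispensable, even locally.

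\begin{prop}\label{prop:min}
For an Euler--Lagrange plant with $d=0$, no memoryless position feedback $\tau\in\kappa(x)$, possibly discontinuous or set-valued, makes $(0,0)$ asymptotically stable.
\end{prop}

\begin{proof}
This is the classical reversibility argument. If $x(t)$ is a solution, so is $x(T-t)$. Take a solution that starts at a nonzero state and converges to $(0,0)$. As $T\to\infty$, its reversals start arbitrarily near $(0,0)$ and end at a fixed distance from it. This contradicts stability.
\end{proof}

\begin{rem}
The width in \eqref{eq:ctrl} must vanish at the target. Otherwise small motions of an Euler--Lagrange plant never jump, and they conserve energy. The same would happen in~\cite{Tong} if one set $k_d=0$.
\end{rem}

\section{Main Results}\label{sec:main}

We construct a persistent pair from two ingredients. The first is a fine ripple that changes sign along every short, nearly straight path. It suffices wherever the force is bounded below, because such a force soon produces a nearly straight path. The second deals with the undesired critical points of $P$, where the force vanishes.

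\subsection{Candidate Potentials}

On $\R^m$, for $0<h\le1$, define
\[
\varphi(z)=\sum_{i=1}^m2^i\cos z_i,\qquad \varpi_h(z)=\sin\frac{\varphi(z/h)}h .
\]
Then $|\varpi_h|\le1$ and $|D\varpi_h|\le Ch^{-2}$. Let $\Psi(x)=(\log\rho,\,x/\rho)\in\R^{N+1}$. Writing $\Psi=(\Psi_0,\Psi')$ and differentiating $x=\exp(\Psi_0)\Psi'$ gives the first of the estimates
\begin{equation}\label{eq:Psi}
|D\Psi\,v|\ge c|v|/\rho,\qquad |\nabla^j\Psi|\le C\rho^{-j}\quad(j=1,2).
\end{equation}
The others follow from the bounds on $\rho$.

The critical points of $P$ in $M\setminus\{0\}$ are finite in number and nondegenerate, and none is a local minimum. Choose disjoint Morse charts $\xi$ around them, away from $0$, in which
\[
P=\text{const}+\Theta(\xi),\qquad \Theta(\xi)=\tfrac12(-\xi_1^2\pm\xi_2^2\pm\dots\pm\xi_n^2).
\]
Let $\chi:\R\to[0,1]$ be smooth and even, positive on $(-1,1)$ and zero elsewhere. Fix $a>0$ with $a|\chi'|\le1/2$, and put
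\[
\beta(\zeta)=a\zeta_1\prod_{i=1}^n\chi(\zeta_i).
\]
For small $r>0$, let $\zeta=\xi/r$. Set $\sigma=r^2\beta(\zeta)$ in each chart and $\sigma=0$ elsewhere. The candidate is
\begin{equation}\label{eq:cand}
H=\sigma+h^3P\,(\varpi_h\circ\Psi),\qquad \gamma=h^3,
\end{equation}
with $H(0)=0$. We write $P_q=P-q\sigma$ for the potentials without the ripple.

\subsection{Central Synergism and Persistence}

\begin{lem}\label{lem:osc}
For each $\Lambda\ge1$ and all sufficiently small $h$, the function $\varpi_h$ takes both values $\pm1$ along every curve $z:[0,1/\Lambda]\to\R^m$ such that $|z'(0)|\ge1/\Lambda$ and $z'$ is $\Lambda$-Lipschitz.
\end{lem}

\begin{proof}
Restrict $\varphi$ to a line $z_0+tu$ with $|u|=1$. The terms for which $|u_i|$ is maximal add up to a sinusoid of that frequency. Its amplitude is nonzero, because $2^j>\sum_{i<j}2^i$. All other terms have lower frequencies. So $\varphi$ is not constant on the line, nor, by analyticity, for $t\in[0,1]$. By periodicity and compactness, its oscillation on every unit segment is at least some $c_\varphi>0$.

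For a curve as in the statement, let $V=|z'(0)|$ and $h\le\Lambda^{-2}$. For $t\in[0,1]$, the point $z(ht/V)/h$ lies within $\Lambda^3h/2$ of $z(0)/h+tz'(0)/V$. For small $h$, the oscillation of $\varphi(z/h)/h$ along the curve is therefore at least $c_\varphi/(2h)\ge2\pi$.
\end{proof}

In each chart, let $B_q=\{\zeta\in[-1,1]^n:q\zeta_1\ge0\}$, and let $B_q^r$ be its closed $r$-neighborhood in the coordinates $\zeta$. Outside these half-cubes, $q\sigma\le0$. Inside them, $\sigma$ may prevent the ripple from causing a jump, so we show that motions must leave.

The reflection $\zeta_1\mapsto-\zeta_1$ exchanges the two modes, so consider $q=1$. The rescaled force $\Phi=-D(\Theta-\beta)^\top$ satisfies
\begin{equation}\label{eq:Phi}
\Phi_1(\zeta)\ge\frac{\zeta_1}2+a\prod_{i=1}^n\chi(\zeta_i)\ge0\qquad\text{on }B_1 .
\end{equation}

\begin{lem}\label{lem:saddle}
There are $r_0,L_0>0$ such that, for $r\le r_0$, every arc of a plant of class $\Gamma$ that stays in a set $B_q^r$ and has $|f+\grad P_q|\le r^2$ satisfies $\int(1+|\dot\zeta|)\,dt\le L_0$.
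\end{lem}

\begin{proof}
Otherwise there are such arcs with $r\to0$ and $\int(1+|\dot\zeta|)\,dt\to\infty$. We may assume that they lie in one chart and that $q=1$. Let $g(\xi)$ be the matrix of $\ip{J\cdot}{\cdot}$ in that chart. It is bounded, positive definite and Lipschitz, uniformly over the class. Equation \eqref{eq:plant} gives
\begin{equation}\label{eq:resc}
g(r\zeta)\ddot\zeta=\Phi(\zeta)+O\bigl(r(1+|\dot\zeta|^2)\bigr).
\end{equation}

We first bound the speeds. Let $\Delta$ exceed the diameters of the sets $B_1^r$, and suppose $|\dot\zeta(t_0)|=V\ge1$. While $|t-t_0|\le2\Delta/V$ and $|\dot\zeta|\le2V$, equation \eqref{eq:resc} gives
\[
|\dot\zeta(t)-\dot\zeta(t_0)|\le C(V^{-1}+rV).
\]
For large $V$ and small $r$, this is at most $V/2$, so it holds for all times of the arc with $|t-t_0|\le2\Delta/V$. The arc cannot extend to either time $t_0\pm2\Delta/V$, since its displacement would be at least $\Delta$. Hence $\int(1+|\dot\zeta|)\,dt\le10\Delta$. After discarding finitely many arcs, the speeds are therefore uniformly bounded, and the durations tend to infinity.

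By the Arzel\`a--Ascoli theorem, a subsequence converges to a solution of $g_0\ddot\zeta=\Phi(\zeta)$ on $[0,\infty)$, where $g_0$ is constant and positive definite. It stays in $B_1$ and has bounded velocity. By \eqref{eq:Phi}, the momentum $(g_0\dot\zeta)_1$ is nondecreasing, so it is constant on the $\omega$-limit set. Along a solution in that set, $\Phi_1\equiv0$. By \eqref{eq:Phi} again,
\[
\zeta_1\equiv0,\qquad \prod_{i\ge2}(\zeta_i^2-1)\equiv0 .
\]
This is impossible if $n=1$. If $n\ge2$, the solution lies on the boundary of the cube, where $D\beta=0$. It thus solves the linear equation $g_0\ddot\zeta=-D\Theta(\zeta)^\top$ and is analytic. One factor of the product then vanishes identically, so $\zeta_i\equiv\pm1$ for some $i$. The bounded function $(g_0\dot\zeta)_i$ now has a constant nonzero derivative, a contradiction.
\end{proof}

The flat faces of the cube are used in the last step. With a round support, a circular orbit could run along the edge of the flat face of a half-ball.

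\begin{thm}\label{thm:main}
Let $M$, $F$ and $\alpha\in[1,2]$ be as in Section~\ref{sec:prelim}, and let $\Gamma\ge1$ and $\varepsilon>0$. For all sufficiently small $r$, and then all sufficiently small $h$, the pair \eqref{eq:cand} has the following properties:
\begin{enumerate}[1)]
\item $|U_q-P|\le\varepsilon P$ and $|\grad U_q-\grad P|\le\varepsilon\rho^{\alpha-1}$;
\item $U_1$ and $U_{-1}$ are centrally synergistic;
\item $(H,\gamma)$ is persistent for $\Gamma$.
\end{enumerate}
Consequently, controller \eqref{eq:ctrl} solves Problem~\ref{prob:full} for every $k>0$, with the estimates of Theorem~\ref{thm:stab}.
\end{thm}

\begin{proof}
\textbf{Part 1.} By \eqref{eq:Psi}, with $C$ independent of $r$ and $h$,
\begin{equation}\label{eq:close}
|H|\le(Cr^2+h^3)P,\qquad |\grad\sigma|\le Cr\rho^{\alpha-1},\qquad |\grad U_q-\grad P_q|\le Ch\rho^{\alpha-1}.
\end{equation}
This proves item 1). The Hessian bound in \eqref{eq:H} also follows from \eqref{eq:Psi}, with a constant depending on $h$. Now fix a small $r\le r_0$. In the rest of the proof, constants may depend on $r$ but not on $h$.

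\textbf{Part 2.} The gradient of $P_q$ does not vanish on $\{q\sigma\ge0\}\setminus\{0\}$. Outside the open cubes it equals $\grad P$, and inside them this follows from \eqref{eq:Phi}. Near $0$ we have $|\grad P_q|\ge c\rho^{\alpha-1}$. By compactness, there is $c_0>0$ with
\begin{equation}\label{eq:lower}
|\grad P_q|\ge c_0\rho^{\alpha-1}\qquad\text{on }\{q\sigma\ge-c_0\}\setminus\{0\}.
\end{equation}
For small $h$, \eqref{eq:close} shows that each critical point $x\ne0$ of $U_q$ has $q\sigma<-c_0$. There $\mu\ge2c_0-2h^3P\ge c_0$, which proves item 2).

\textbf{Part 3.} Put $\eta=h$, and consider an arc satisfying \eqref{eq:arc}. Along it $-2q\sigma\le\frac72h^3P$. For small $h$ we therefore have
\begin{equation}\label{eq:onarc}
q\sigma\ge-c_0,\qquad |f+\grad P_q|\le\min\{r^2,\tfrac14c_0\rho^{\alpha-1}\},\qquad |f|\le C\rho^{\alpha-1}.
\end{equation}
Suppose that $x(t_0)$ lies outside all the sets $B_q^r$, and that the arc continues after $t_0$ for a scaled length $2\ell$. Call this part of the arc $I$, and put $\rho_0=\rho(x(t_0))$. For a small $\ell$ independent of $h$, we derive a contradiction in three steps.

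\emph{(S1) On $I$ we have $\rho_0/2\le\rho\le2\rho_0$, $q\sigma\le0$, and $\ip fu\ge\frac14c_0\rho_0^{\alpha-1}$ for a fixed unit vector $u\in\R^N$.}

The first claim follows from $|\frac d{dt}\log\rho|\le C\dot\vartheta$. The path then has length at most $C\ell\rho_0$, so for small $\ell$ it does not reach a half-cube $B_q$. This gives the second claim. Along the path, $\grad P_q$ changes by at most $C\ell\rho_0^{\alpha-1}\le\frac14c_0\rho_0^{\alpha-1}$. Let $u$ be the direction of $-\grad P_q(x(t_0))$. The third claim follows from \eqref{eq:lower} and \eqref{eq:onarc}.

\emph{(S2) There is $\kappa>0$ such that $|v(t_1)|\ge\kappa\rho_0^{\alpha/2}$ at some time $t_1$ within scaled length $\ell$ after $t_0$.}

Suppose this fails for some $\kappa\le1$. Then the first scaled length $\ell$ takes time at least $c\ell\rho_0^{1-\alpha/2}$. By \eqref{eq:basic} and the boundedness of $\rho_0$, for small $\kappa$,
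\[
\frac d{dt}\ip{Jv}{u}\ge\tfrac14c_0\rho_0^{\alpha-1}-C\kappa^2\rho_0^\alpha\ge\tfrac18c_0\rho_0^{\alpha-1}.
\]
So $\ip{Jv}{u}$ increases by at least $c\ell\rho_0^{\alpha/2}$, although its modulus is at most $\Gamma\kappa\rho_0^{\alpha/2}$. This is impossible when $\kappa$ is small compared with $\ell$.

\emph{(S3) The second inequality in \eqref{eq:arc} fails somewhere on $I$.}

Let $V=|v(t_1)|$ and $T=\rho_0/V$. Within $I$, as long as $|v|\le2V$, statements (S1) and (S2) give
\[
|\dot v|\le C(\rho_0^{\alpha-1}+V^2)\le CV/T,\qquad \dot\vartheta\le C/T .
\]
For a large constant $\Lambda$, the interval $[t_1,t_1+T/\Lambda]$ therefore lies in $I$, and $|v|\le2V$ on it. By \eqref{eq:Psi}, the curve $z(s)=\Psi(x(t_1+sT))$ satisfies
\[
|z'(0)|\ge c,\qquad |z''|\le CT^2\bigl(|\dot v|/\rho_0+V^2/\rho_0^2\bigr)\le C .
\]
After increasing $\Lambda$, Lemma~\ref{lem:osc} applies for all small $h$. At some point of $I$ we thus have $\varpi_h\circ\Psi=-q$. There $\mu=-2q\sigma+2h^3P\ge2\gamma P$, which proves (S3).

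It follows that, once its final scaled length $2\ell$ is removed, the arc lies in the disjoint union of the sets $B_q^r$. By connectedness it lies in one of them, where $\dot\vartheta\le C(1+|\dot\zeta|)$. By \eqref{eq:onarc} and Lemma~\ref{lem:saddle}, the whole arc has scaled length at most $CL_0+2\ell$.
\end{proof}

\begin{rem}
For $\alpha=1$ and $\nu=0$, the force is at most $Ck$, and the target is reached at rest within time $C(|v(0)|/k+\sqrt{|x(0)|/k})$. For an undisturbed Euler--Lagrange plant, this is optimal up to a constant factor among all controls with the same force bound. Indeed, such controls have $|\frac d{dt}\sqrt K|\le Ck$, so arrival at rest at time $T$ requires $|v(0)|\le CkT$ and $|x(0)|\le CkT^2$.
\end{rem}

\subsection{Control Design for Problem~\ref{prob:under}}

On an open set $\mathcal Z\subset\R^p$ containing $0$, consider the system
\begin{equation}\label{eq:under}
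\dot z=X(z)+Y(z)u+w,\qquad y=\pi(z)\in\R^m,
\end{equation}
where $X,Y,\pi$ are smooth, $X(0)=0$ and $\pi(0)=0$. The perturbation $w$ is measurable in $t$ and continuous in $z$. We assume $D\pi\,Y=0$ and $D\pi\,w=0$, as is the case when $y$ is a position and $u,w$ are forces. Thus $\dot y=D\pi\,X$.

\begin{assum}\label{ass:under}
There are a smooth positive definite function $S$ on $\mathcal Z$, with positive definite Hessian at $0$, and a level $s_0>0$, such that:
\begin{enumerate}[1)]
\item $\Omega=\{S\le s_0\}$ is compact, $DS\,X\le0$, and $DS\,Y=(D\pi\,X)^\top$;
\item for $w=0$ and $u=-k_d\dot y$ with some $k_d>0$, the origin is locally exponentially stable and attracts every point of $\Omega$.
\end{enumerate}
\end{assum}

Item 1) expresses the balance $\dot S\le u^\top\dot y$ of a system with collocated forces and positions; compare~\cite{Angeli}. Any proportional action is included in $X$ and $S$. Only $y$ is measured, so flexible or other internal coordinates may be hidden. The controller is
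\begin{equation}\label{eq:ctrl2}
u=q\grad H(y),\qquad H(y)=h^3|y|^2\,\varpi_h\bigl(\log|y|,\,y/|y|\bigr),
\end{equation}
where $q$ may stay constant while $-2qH(y)\le h^3|y|^2$ and may jump when $-2qH(y)\ge h^3|y|^2$. As in Definition~\ref{def:sol} with $\nu=0$, this logic is enforced on $\{t:y\ne0\}$, and $u=0$ when $y=0$. Note that $|u|\le Ch|y|$.

\begin{thm}\label{thm:under}
Let Assumption~\ref{ass:under} hold, and let $s_1<s_0$. For each sufficiently small $h$ there are $\eta,c,C>0$ such that every solution of \eqref{eq:under}, \eqref{eq:ctrl2} with $S(z(0))\le s_1$ and $|w|\le\eta|z|$ satisfies
\[
|z(t)|\le C\exp(-ct)\,|z(0)|\qquad(t\ge0).
\]
\end{thm}

\begin{proof}
On $\Omega$ we have $S\asymp|z|^2$. By item 2) and compactness, there is $T$ such that every solution $\bar z$ of the damped system starting in $\Omega$ has $S(\bar z(T))\le S(\bar z(0))/4$. Fix $s_2\in(s_1,s_0)$, and consider a solution with $S(z(0))=\lambda^2\le s_2$, where $\lambda\ge0$. In $\Omega$ we have $\dot S\le C(h+\eta)S$. For small $h$ and $\eta$, the solution therefore stays in $\Omega$ on $[0,T]$, with $|z|,|y|,|\dot y|,|\ddot y|\le C\lambda$. We may assume $\lambda>0$. Put $W=S-qH(y)$, so that $|W-S|\le Ch^3S$. The constants in the next two statements do not depend on $h$, $\eta$ or $\lambda$.

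\emph{(S1) $W(T)\le W(0)-h^3\sum_j|y(t_j)|^2+C\eta\lambda^2$, where the $t_j\in(0,T]$ are the jump times with $y\ne0$.}

We have $\dot S\le u^\top\dot y+C\eta\lambda^2$, with $u^\top\dot y=q\dot H$ where $y\ne0$ and $u=0$ elsewhere. Each jump increases $qH$ by at least $h^3|y|^2$. Integrate over each component of $[0,T]\cap\{y\ne0\}$, exhausting it by compact intervals, and add the results. The boundary terms vanish where $y=0$.

\emph{(S2) Either $S(z(T))\le\lambda^2/2$, or there is a jump in $(0,T)$ with $|y|\ge c\lambda$.}

The solution $z$ satisfies the damped equation with the additional input $Y(k_d\dot y+u)+w$. If $\bar z(0)=z(0)$, Gronwall's inequality gives
\[
|z(T)-\bar z(T)|\le C\Bigl(\max_{[0,T]}|\dot y|+(h+\eta)\lambda\Bigr).
\]
So there is $\kappa>0$ such that, for small $h$ and $\eta$, the first alternative holds whenever $\max|\dot y|\le\kappa\lambda$.

Otherwise, since $|\ddot y|\le C\lambda$, there is a subinterval of fixed length $3\ell$ on which the component of $\dot y$ along some unit vector is at least $\kappa\lambda/2$. The same component of $y$ is increasing. According to its sign at the midpoint, we have $|y|\ge\kappa\ell\lambda/4$ on the first or on the last third. On that third, $|y|\asymp|\dot y|\asymp\lambda$ and $|\ddot y|\le C\lambda$. By \eqref{eq:Psi} with $\rho=|y|$, the curve $(\log|y|,y/|y|)$ satisfies the hypotheses of Lemma~\ref{lem:osc} with a fixed $\Lambda$. If $q$ were constant inside this third, we would have $-2qH=2h^3|y|^2$ at some point of it, which violates the flow condition. This proves (S2).

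Take $\eta$ to be a small multiple of $h^3$. In both cases of (S2), we obtain $W(T)\le(1-ch^3)W(0)$. If $S(z(0))\le s_1$, induction shows that $S(z(jT))\le(1+Ch^3)s_1\le s_2$ for all $j$, and that $W(jT)$ decays geometrically. The bound $|z|\le C\lambda$ on each period finishes the proof.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Rigid-body Attitude}

Consider $\dot R=R\omega^\times$ and $J\dot\omega=-\omega\times J\omega+\tau+d$. Let a reference satisfy $\dot R_d=R_d\omega_d^\times$, with $|\omega_d|\le w_1$ and $|\dot\omega_d|\le w_2$. Put $R_e=R_d^\top R$, $\bar\omega=R_e^\top\omega_d$ and $\omega_e=\omega-\bar\omega$.

For $F$ we may take the function $\epsilon^\top A\epsilon$ used in~\cite{Tong}, where $\epsilon$ is the vector part of the quaternion of $R_e$ and $A>0$ has distinct eigenvalues. It is a quadratic form with distinct eigenvalues on $\R\mathrm P^3\cong\SO$, hence a Morse function with a single local minimum. Our potentials are functions on $\SO$, so they are consistent.

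\begin{cor}\label{cor:att}
For each $\Gamma_0\ge1$ there are a controller \eqref{eq:ctrl}, which reads only $R_e$ and stores one bit, and constants $c,C>0$ with the following property. Suppose that the eigenvalues of $J$ lie in $[\Gamma_0^{-1},\Gamma_0]$, that $\nu\le c$, and that
\[
\sup|d|+\Gamma_0(2w_1^2+w_2)\le ck .
\]
Then $|\tau|\le Ck$ and, from every initial state,
\[
\|R-R_d\|\le C\nu,\quad |\omega_e|\le C\sqrt{k\nu}\qquad\text{for } t\ge C\Bigl(|\omega_e(0)|/k+\sqrt{\|R_e(0)-I\|/k}\Bigr).
\]
\end{cor}

\begin{proof}
Embed $\SO$ in $\R^9$ by $x=(R_e-I)/\sqrt2$. In body coordinates, $v$ is $\omega_e$ and the covariant derivative is $\frac d{dt}+\frac12\omega_e^\times$. In particular, $|\nabla J|\le\Gamma_0$. The error equation is
\[
J\dot\omega_e=-\omega_e\times J\omega_e+\Sigma\omega_e+\tau+d-\bar\omega\times J\bar\omega-JR_e^\top\dot\omega_d ,
\]
where $\Sigma=(J\bar\omega)^\times-\bar\omega^\times J-J\bar\omega^\times$ is skew-symmetric, of norm at most $3\Gamma_0w_1$. Let $\theta=\min\{1,|\omega_e|/w_1\}$, with $\theta=1$ if $w_1=0$. Take $b=-\frac12\omega_e\times J\omega_e+\theta\Sigma\omega_e$. This gives a plant of class $4\Gamma_0$. Since $|(1-\theta)\Sigma\omega_e|\le\frac34\Gamma_0w_1^2$, the remaining terms form a disturbance of size at most $ck$. Apply Theorem~\ref{thm:main} with $\alpha=1$.
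\end{proof}

\subsection{Local Stabilization of Underactuated Systems}

\begin{cor}\label{cor:lin}
Let $\ddot x=a(x,\dot x)+B(x)u$ be smooth near the origin, with $a(0,0)=0$ and $\partial_{\dot x}a(0,0)=0$. Put $A_0=\partial_xa(0,0)$ and $B_0=B(0)$. The following are equivalent:
\begin{enumerate}[1)]
\item $(A_0,B_0)$ is controllable;
\item some $C^1$ feedback $u(x,\dot x)$ with $u(0,0)=0$ makes the origin locally exponentially stable;
\item some one-bit position feedback $u=G_1x+q\grad H(G_2x)$, with constant matrices $G_1,G_2$ and with $H$ and the logic of \eqref{eq:ctrl2}, makes the origin locally exponentially stable.
\end{enumerate}
\end{cor}

\begin{proof}
Assume 1). As in linear energy shaping~\cite{Zenkov}, choose $G_1$ so that $A_0+B_0G_1$ has distinct negative eigenvalues. In suitable linear coordinates, the linearization is $\ddot x=-\Delta x+B_0u'$, where $u'=u-G_1x$ and $\Delta$ is diagonal with distinct positive entries. By controllability, no row of $B_0$ vanishes. Let $S=\frac12|\dot x|^2+\frac12x^\top\Delta x$ and $y=B_0^\top x$. A free motion with $\dot y\equiv0$ is zero, because the frequencies are distinct. By LaSalle's principle, $u'=-\dot y$ is exponentially stabilizing, which gives 2). Theorem~\ref{thm:under} now applies to the linear system. Near the origin, the nonlinear terms form a perturbation of the acceleration with $|w|\le C|z|^2\le\eta|z|$, where $z=(x,\dot x)$. This gives 3).

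Conversely, assume 2) or 3), so that $|u|\le C|z|$. If 1) fails, there are a complex row $l\neq0$ and a number $s$ with $\operatorname{Re}s\ge0$ such that $lA_0=s^2l$ and $lB_0=0$. Then $p=l(\dot x+sx)$ satisfies $\dot p=sp+O(|z|^2)$. Exponential stability gives $|p(0)|\le C\int_0^\infty|z|^2\,dt\le C|z(0)|^2$ for all small $z(0)$. This is impossible for a nonzero linear functional.
\end{proof}

For example, a frictionless pendulum on a cart can be locally balanced upright from the two positions and one bit.

\section{Conclusion}\label{sec:concl}

Two synergistic potentials can supply the damping of a mechanical system as well as remove its undesired equilibria. For fully actuated systems on closed connected manifolds, within known inertia bounds, the least memory of a globally stabilizing position feedback is exactly one bit.

These are existence results. The admissible values of $r$ and $h$ come partly from compactness arguments. The ripple is fine, so the guaranteed rates and tolerances may be small, and we have not simulated the controllers. For underactuated systems, the results are regional or local and do not cover measurement noise. Finding coarse persistent pairs with explicit constants is the natural next step.

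\appendix
\section{Proof of Lemma~\ref{lem:exist}}

Let $\nu>0$ and $y=x$. Multiply the force in \eqref{eq:ctrl} by a continuous cutoff with values in $[0,1]$ that is $0$ for $|y|\le\nu$ and $1$ for $|y|\ge2\nu$. Add $\max\{0,2\nu-|y|\}$ to the hysteresis width, and jump as soon as the jump condition holds. Solutions exist between jumps by Carath\'eodory's theorem. The force is bounded, so by \eqref{eq:basic} the speed grows at most linearly. Between consecutive jumps, the Lipschitz function $H$ changes by at least the minimum of the width, which is positive. Hence jumps do not accumulate, and the solution is defined on $[0,\infty)$. It satisfies Definition~\ref{def:sol}.

Now let $\nu\to0$ with the initial state fixed. The velocities and accelerations are uniformly bounded on bounded time intervals. A subsequence of the positions converges locally in $C^1$, and the forces converge weakly-$*$. The limit solves \eqref{eq:plant} and has $|\tau|\le kc_U|x|^{\alpha-1}$. On a compact interval where the limit avoids $0$, the jumps of the approximations are uniformly separated. After a diagonal extraction, their times converge and the logic signals converge almost everywhere on $\{x\ne0\}$. The force law and the closed flow and jump conditions pass to the limit, which is therefore a solution with $\nu=0$.

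The same approximation on successive intervals of length $T$ produces the solutions considered in Theorem~\ref{thm:under}.

\end{document}
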